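# A short proof of Hettich's theorem on Newton's method for nonlinear Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $B\subset R^m$ be compact and $P\subseteq R^n$ open. Let $f(x)$ and $a(p,x)$ be real functions of class $C^2$ near $B$ and $P\times B$ respectively, and put

$$e(p,x)=|f(x)-a(p,x)|. \tag{1.1}$$

A locally best approximation is a local minimizer $p_0$ of $\max_{x\in B}e(p,x)$.

Hettich [4] computes $p_0$ by applying Newton's method to a system whose unknowns are the parameter, the maximal error, the extremal points and two sets of multipliers. The number of extremal points may be smaller than $n+1$. His main result [4, Theorem 5.1] says that the Jacobian of this system is nonsingular if the extremal points are nondegenerate and a second order sufficient condition holds with unique, positive multipliers. Local convergence follows. For later work on such methods see [6, 7, 10].

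The proof in [4] is short, but it depends on the solution of an inner problem. It distinguishes two cases for a null vector. In the main case, part of this vector is identified with the velocities of the moving extremal points, by a theorem taken from [5]. Dai and Zhang [2, Lemmas 2.2 and 3.1] prove the corresponding result for constrained minimax problems by inverting the inner bordered matrix, forming its Schur complement, and treating that as a second bordered matrix.

In Section 5 the theorem is proved, under Hettich's hypotheses, without solving the inner problem. A null vector yields a translation that leaves a certain quadratic form invariant. Unless its $p$-component is zero, this translation carries a point where the form is positive to a point where it is not. The whole second order argument is therefore one identity, (5.8). The proof needs no auxiliary lemma, implicit function, inverse matrix or distinction of cases. An example at the end shows that the argument still works in a situation where the inner variables cannot be eliminated.

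The ingredients are classical. Comparing a positive with a negative subspace is the idea behind Sylvester's law of inertia. Second order conditions that quantify over inner directions, as (5.7) does, are also known (cf. [1, Section 5.4] and [8]). The last step, concerning the multipliers, is the one used in [4]. The contribution of this note is the replacement of the elimination by (5.8).

**2. Notation.** The symbols mostly agree with those of [4].

| Symbol | Meaning |
|---|---|
| $d_0$ | the maximal error $\max_{x\in B}e(p_0,x)$ |
| $x_0^1,\dots,x_0^r$ | the points where it is attained |
| $w_0^j,\ u_0^j$ | multipliers; (3.2), (3.4) |
| $G_j,\ M_j$ | constraint gradients and Hessian at $x_0^j$; (3.1), (3.3) |
| $T_j,\ K$ | subspaces of $R^m$ and $R^n$; (3.1), (3.5) |
| $q,\ Q$ | the reduced and the unreduced quadratic form; (3.7), (5.1) |

Subscripts $p,x,z$ denote derivatives. Gradients are columns, and $e_{xp}=e_{px}^T$ is an $m\times n$-matrix. A superscript $j$ on a derivative of $e$ means evaluation at $(p_0,x_0^j)$. The index $j$ always runs from $1$ to $r$.

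**3. The hypotheses.** Fix $p_0\in P$ with $d_0>0$, and let $E_0=\{x\in B\mid e(p_0,x)=d_0\}$. Then $e$ is of class $C^2$ near $\{p_0\}\times E_0$.

**Assumption 3.1.** $B=\{x\mid g^i(x)\le 0,\ i\in I\}$, where $I$ is finite and the $g^i$ are of class $C^2$. At each $x\in B$ the gradients $g^i_x(x)$ of the active constraints are linearly independent.

For a point $x_0^j\in E_0$, let $I_j$ be the set of active indices, and put

$$G_j=\big(-g^i_x(x_0^j)\big)_{i\in I_j},\qquad T_j=\{\tau\in R^m\mid G_j^T\tau=0\}. \tag{3.1}$$

If $I_j$ is empty, terms containing $G_j$ are omitted and $T_j=R^m$.

**Assumption 3.2.** For each $x_0^j\in E_0$ there is a vector $w_0^j=(w_0^{ij})_{i\in I_j}$ with positive components such that

$$e_x^j+G_jw_0^j=0, \tag{3.2}$$

and the matrix

$$M_j=e^j_{xx}-\sum_{i\in I_j}w_0^{ij}g^i_{xx}(x_0^j) \tag{3.3}$$

is negative definite on $T_j$.

These are the usual sufficient conditions for a strict local maximum [3]. Hence the compact set $E_0$ is finite, $E_0=\{x_0^1,\dots,x_0^r\}$.

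**Assumption 3.3.** (i) The equations

$$\sum_j u^j=1,\qquad \sum_j u^je_p^j=0 \tag{3.4}$$

have a unique solution $u_0$, and all $u_0^j$ are positive.

(ii) For each $\xi\ne0$ in

$$K=\{\xi\in R^n\mid \xi^Te_p^j=0 \text{ for all } j\}, \tag{3.5}$$

the equations

$$e_{xp}^j\xi+M_j\mu_j+G_j\nu_j=0,\qquad G_j^T\mu_j=0 \tag{3.6}$$

have a solution $(\mu_j,\nu_j)_j$ with

$$q=\sum_j u_0^j\big(\xi^Te^j_{pp}\xi-\mu_j^TM_j\mu_j\big)>0. \tag{3.7}$$

Assumption 3.3 is the condition of [4, Theorem 3.4]. There $K$ is defined by the inequalities $\xi^Te_p^j\le0$, which give the same set by (i). The vector $\mu_j$ is introduced there as the velocity of the $j$-th maximum when $p$ moves in the direction $\xi$. It satisfies (3.6), which is the differentiated stationarity condition. The proof of Theorem 5.1 uses nothing else about $\mu_j$, not even that (3.6) determines it.

**4. The Newton system.** The unknowns are $z=(p,u,d,(x^j),(w^j))$, and the equations are

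$$\sum_j u^je_p(p,x^j)=0, \tag{4.1}$$

$$e(p,x^j)-d=0, \tag{4.2}$$

$$1-\sum_j u^j=0, \tag{4.3}$$

$$e_x(p,x^j)-\sum_{i\in I_j}w^{ij}g_x^i(x^j)=0, \tag{4.4}$$

$$-g^i(x^j)=0,\qquad i\in I_j. \tag{4.5}$$

We abbreviate this square system by $F(z)=0$. It has the solution $z_0=(p_0,u_0,d_0,(x_0^j),(w_0^j))$, near which $F$ is of class $C^1$. Two iterations are proposed in [4].

**Method I.** Apply Newton's method to $F(z)=0$.

**Method II.** Solve (4.4), (4.5) for $x^j,w^j$, near $x_0^j,w_0^j$, as functions of $p$. Substitute these functions in (4.1)–(4.3), and apply Newton's method in the unknowns $p,u,d$.

**5. Nonsingularity and convergence.**

**Theorem 5.1** (Hettich). *Under Assumptions 3.1–3.3, the matrix $F_z(z_0)$ is nonsingular.*

**Proof.** Let $T=T_1\times\dots\times T_r$. On the vector space $V=K\times T$ consider the quadratic form

$$Q(\xi,\tau)=\sum_j u_0^j\big(\xi^Te_{pp}^j\xi+2\tau_j^Te_{xp}^j\xi+\tau_j^TM_j\tau_j\big), \tag{5.1}$$

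and denote its symmetric bilinear form by $\langle\cdot,\cdot\rangle$.

Let $(\xi,\eta,\delta,(\tau_j),(\omega_j))$ be in the kernel of $F_z(z_0)$. Differentiation of (4.1)–(4.5) gives

$$\sum_j u_0^j\big(e_{pp}^j\xi+e_{px}^j\tau_j\big)=-\sum_j\eta_je_p^j, \tag{5.2}$$

$$\xi^Te_p^j+\tau_j^Te_x^j=\delta, \tag{5.3}$$

$$\sum_j\eta_j=0, \tag{5.4}$$

$$e_{xp}^j\xi+M_j\tau_j=-G_j\omega_j,\qquad G_j^T\tau_j=0. \tag{5.5}$$

Thus $\tau\in T$, and $\tau_j^Te_x^j=0$ by (3.2). Averaging (5.3) with the weights $u_0^j$ gives $\delta=0$, by (3.4). Hence $\xi\in K$, and $v=(\xi,\tau)$ lies in $V$.

By Assumption 3.2 and $u_0^j>0$,

$$Q(0,\cdot)\ \text{ is negative definite on } T. \tag{5.6}$$

Multiplying (3.6) by $\mu_j^T$ gives $\mu_j^Te_{xp}^j\xi=-\mu_j^TM_j\mu_j$, so the number $q$ in (3.7) equals $Q(\xi,\mu)$. Therefore

$$\xi\neq0\quad\Longrightarrow\quad Q(\xi,\mu)>0\ \text{ for some }\mu\in T. \tag{5.7}$$

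The right sides of (5.2) and of the first equation in (5.5) are orthogonal to $K$ and $T_j$ respectively. So, for every $y=(\xi',\tau')\in V$,

$$\langle y,v\rangle=-\sum_j\eta_j\,\xi'^Te_p^j-\sum_ju_0^j\,\tau_j'^TG_j\omega_j=0 .$$

This includes $y=v$, and hence $Q(y)=Q(y-v)$ on $V$. In particular,

$$\boxed{\,Q(\xi,\mu)=Q(0,\mu-\tau)\quad\text{for all }\mu\in T.\,} \tag{5.8}$$

The right side is never positive, so $\xi=0$ by (5.7). Taking $\mu=0$ now gives $Q(0,-\tau)=0$, so $\tau=0$ by (5.6).

What remains of (5.5) is $G_j\omega_j=0$, whence $\omega_j=0$ by Assumption 3.1. What remains of (5.2) and (5.4) says that $u_0+t\eta$ solves (3.4) for all $t$. It is positive for small $t$, and uniqueness gives $\eta=0$. ∎

The term $\tau_j^Te_x^j$ in (5.3) belongs to a block that is present in [4, (4.9)] but is displayed as zero in [4, (5.1)]. This block is nonzero when a constraint is active. As the proof shows, it does not affect the kernel.

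To pass to convergence we use the standard theorem on Newton's method [9, 10.2.2]. If a map is of class $C^1$ near a zero and its derivative at that zero is nonsingular, then Newton's iteration is well defined and converges superlinearly to the zero from all sufficiently close starting points. The convergence is quadratic if the derivative is locally Lipschitz.

**Corollary 5.2.** *Under Assumptions 3.1–3.3, Methods I and II converge superlinearly to $z_0$ from all sufficiently close starting points. They converge quadratically if the second derivatives of $f$, $a$ and the $g^i$ are locally Lipschitz.*

**Proof.** For Method I, apply the quoted theorem to $F$.

Method II is defined in terms of implicit functions, so we first check that these exist. Write $z=(s,y)$ with $s=(p,u,d)$. Let $F^1$ comprise (4.1)–(4.3), and let $F^2$ comprise (4.4), (4.5). A null vector of $F^2_y(z_0)$ satisfies (5.5) with $\xi=0$. Then $\tau_j\in T_j$ and $\tau_j^TM_j\tau_j=0$, so $\tau_j=0$ and $\omega_j=0$. Hence, near $z_0$, the equation $F^2=0$ defines a $C^1$ function $y(s)$, which depends on $p$ only.

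Method II is Newton's method for $\phi(s)=F^1(s,y(s))$. If $\phi_s(s_0)\sigma=0$, the chain rule puts $(\sigma,y_s(s_0)\sigma)$ in the kernel of $F_z(z_0)$, and Theorem 5.1 gives $\sigma=0$. Thus the quoted theorem applies to $\phi$. Under the additional hypothesis, $y_s=-(F^2_y)^{-1}F^2_s$ is locally Lipschitz, and so is $\phi_s$. Finally, $y(s)$ is locally Lipschitz, so the rate for $s$ is also the rate for $(s,y(s))$. ∎

**Example.** To obtain $\xi=0$ from (5.8), we needed only $Q(0,\cdot)\le0$ on $T$ and (5.7). This can hold even when the inner problem is degenerate.

Take $B=[-1,1]$, $f(x)=1-x^4$ and $a(p,x)=-px$. Since $e(p,0)=1$ for all $p$, the value $p_0=0$ is a best approximation. Its only extremal point is $x_0^1=0$. Here

$$M_1=0,\qquad K=T=R,\qquad Q(\xi,\tau)=2\xi\tau .$$

Assumption 3.2 fails, and (3.6) has no solution for $\xi\ne0$. The maximum near $0$ is at $x=(p/4)^{1/3}$, which is not differentiable at $p=0$. Neither its velocity nor the Schur complement of the inner block exists.

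Nevertheless, (5.7) holds, and the derivation of (5.8) is unchanged. That identity reads $2\xi\mu=0$ for all $\mu$, so $\xi=0$. The relation $\langle(1,0),v\rangle=0$ then gives $\tau=0$, and $\delta=\eta=0$ as before. Thus $F_z(z_0)$ is nonsingular, and Method I converges locally and quadratically in this example too.
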